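\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eq}[1]{Eq.~\textbf{\ref{#1}}}

\begin{document}

\title[The Secant Rank]{The Secant Rank Determines How Many Sensors Are Needed for Nonlinear Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
States near a $k$-dimensional subspace can be reconstructed from about $k$ sensors chosen from any complete dictionary.
For nonlinear sets of states, neither intrinsic nor linear dimension plays the role of $k$.
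We show that the right quantity is the \emph{secant rank} $\tau$, the value of a semidefinite program over secant directions.
For an arbitrary compact set, $\tau$ sensors suffice in every well-conditioned dictionary, up to a factor that is logarithmic in $\tau$ and doubly logarithmic in the resolution, and some such dictionary requires a constant multiple of $\tau$.
We then determine the worst-case sensor counts, up to universal constants, for states in $\R^n$ that are $L$-Lipschitz functions of $k$ modal coefficients.
Reconstruction to accuracy $\eps$ with probability $1-\delta$ takes $kL^2\ln(k\ln(1/\eps)/\delta)$ sensors.
Reconstruction of every state takes $k^2L^2\ln(\ln(n)/\eps)$ sensors.
No differentiability or incoherence is assumed.
\end{abstract}

\maketitle

\section{Introduction}

Anyone who wants to estimate a fluid flow or another high-dimensional state from point measurements must first decide how many sensors to use.
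For linear reconstruction this can be decided before the candidate sensors are even specified.
If the states lie near a $k$-dimensional subspace, then every complete dictionary of linear sensors contains about $k$ that suffice \cite{DEIM}, \cite{Manohar}, \cite{CM}.
Many systems, however, are described far more economically by a nonlinear function of a few modal coefficients.
Examples include inertial manifolds \cite{FST}, quadratic manifolds \cite{GWW}, and reduced bases with learned decoders \cite{CFMS}.
Modal coefficients cannot be read by a point sensor, so it is not clear how much of this economy is available in an experiment.

S. E. Otto and C. W. Rowley \cite{OR} showed that placement criteria based on linear reconstruction can fail badly for such systems.
They proposed greedy algorithms that separate secants, that is, pairs of states, and proved that the number of sensors selected is within a logarithmic factor of the minimum.
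This leaves open how large the minimum is and which property of the states controls it.
H. Whitney's count of $2d+1$ measurements for a $d$-dimensional manifold \cite{Whitney} applies when the measurements can be designed freely.
It also applies to exact identification from analytic families of measurements \cite{Sontag}, \cite{Alberti}, but it fails for general dictionaries.
We review the available bounds in Section~\ref{sec:background} and illustrate their limitations in Section~\ref{sec:problems}.

In Section~\ref{sec:rank} we answer the question for arbitrary compact sets of states.
The \emph{secant rank} $\tau$ is the smallest squared Frobenius norm of a matrix that shortens none of the secants we need to resolve.
Let $m^*$ be the number of sensors needed, in the least favorable well-conditioned dictionary, to reconstruct each state with probability $1-\delta$.
We prove that, up to constant factors in the tolerances,
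\begin{equation}
c\,\tau\ \le\ m^*\ \le\ C\,\tau\ln\frac{\tau\,(1+\ln\min\{N,\Delta\})}{\delta}.
\end{equation}
Here $N$ is the number of states, possibly infinite, and $\Delta$ is the ratio of the diameter to the resolution.
The ambient dimension does not appear.
Bounding the spectral norm of the matrix gives the trade-off between the number of sensors and the amplification of noise in the same way.
For finite data and a fixed dictionary, the secant rank after the best rescaling of the sensors gives a similar characterization.

In Section~\ref{sec:graphs} we treat sets of unit diameter in $\R^n$ on which the state is an $L$-Lipschitz function of $k$ modal coefficients.
For small $\eps$ and large $n$, the worst-case numbers of sensors have the orders
\begin{equation}
\underbrace{kL^2\ln\frac{k\ln(1/\eps)}{\delta}}_{\text{each state with probability }1-\delta}
\qquad\text{and}\qquad
\underbrace{k^2L^2\ln\frac{\ln n}{\eps}}_{\text{every state at once}}.
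\end{equation}
For bounded $L$, the first count exceeds the classical $k\ln(k/\delta)$ for random sampling of a subspace by only $k\ln\ln(1/\eps)$.
The second shows that guarantees for every state are much more expensive than in the linear theory.
Their cost is quadratic in $k$, and it grows without bound, although very slowly, as the grid is refined.

\section{Background on Sensor Counts}
\label{sec:background}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.
The letters $c,C$ denote positive universal constants.

\subsection{Leverage Scores}
Let $V\in\R^{n\times k}$ have orthonormal columns.
The squared lengths of its rows are called leverage scores.
Drawing $Ck\ln(k/\delta)$ coordinates in proportion to these scores allows stable reconstruction on the range of $V$ with probability $1-\delta$ \cite{CM}, and a careful selection needs only $Ck$ \cite{BSS}.
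See \cite{KU} for a survey.

One can also reconstruct iteratively, spending a fresh batch of samples on the residual at each step.
This idea appears in randomized approximation \cite{WW}, \cite{Krieg} and in D. Gross's golfing scheme \cite{Gross}.
R. Gruhlke, A. Nouy, and P. Trunschke \cite{GNT} use it for descent on nonlinear model classes, with sample locations adapted to the current linearization.
Our basic step is of this type, but our sensors are fixed in advance.
Fresh batches would cost a factor $\ln(1/\eps)$.
We avoid it by reusing the same readings and extracting only one stable bit from each use.
Related ways of reusing randomness appear in \cite{SZ} and \cite{JKSW}.

\subsection{Christoffel Sampling for Nonlinear Sets}
The closest general bounds are due to M. Eigel, R. Schneider, and P. Trunschke \cite{EST} and to B. Adcock, J. M. Cardenas, and N. Dexter \cite{ACD}, who analyze nonlinear least squares.
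For coordinate sensors and the best sampling distribution, their counts are the product of an entropy term and the variation
\begin{equation}
\sum_{j=1}^n\ \sup_{v}\ v_j^2,
\label{eq:variation}
\end{equation}
where $v$ ranges over the unit secant directions.
The variation equals $k$ for a subspace, but it can be of order $n$ for a Lipschitz curve.

\subsection{Secant-Based Projections}
D. S. Broomhead and M. Kirby \cite{BK} sought projections that keep secants long.
Such a condition characterizes uniformly stable decoding from general linear measurements \cite{Bourrier}.
Trace minimization under secant constraints is the basis of NuMax \cite{NuMax} and SqueezeFit \cite{SqueezeFit}, and the program defining the secant rank is a variant of theirs.
These methods produce dense linear measurements.
What is new here is that the value of the program controls the number of sensors one must \emph{select from a dictionary}.

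\section{Problems with the Usual Notions of Dimension}
\label{sec:problems}

\subsection{Intrinsic Dimension Is Too Small}
A shock crossing $n$ grid cells is modeled by the polygonal curve through the vectors $(1,\ldots,1,0,\ldots,0)\in\R^n$.
This set is one-dimensional.
Yet consecutive vertices differ in a single coordinate, so all $n$ sensors are needed to tell them apart.

\subsection{Linear Dimension Is Too Large}
The following class of sets will be our main example.

\begin{definition}[Lipschitz Graph]
A set $\calX\subset\R^n$ is a \emph{$(k,L)$-graph}, where $L\ge1$, if there is a matrix $V\in\R^{n\times k}$ with orthonormal columns, called modes, such that
\begin{equation}
\|x-x'\|\le L\|V^T(x-x')\|\qquad\forall x,x'\in\calX.
\end{equation}
\end{definition}

Divide $[0,1]^k$ into $M=(2r)^{-k}$ cubes with centers $z_i$ and consider the states
\begin{equation}
x(z)=\big(z,\ (r-\|z-z_1\|)_+,\ \ldots,\ (r-\|z-z_M\|)_+\big),\qquad z\in[0,1]^k.
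\end{equation}
The bumps do not overlap, so this is a $(k,\sqrt2)$-graph.
Their peaks point in $M$ orthogonal directions, so a subspace that comes within $r/2$ of every state has dimension at least $3M/4$.
The secants joining the peak and the rim of each bump show that the variation in \Eq{eq:variation} is at least $M/2$.
Both quantities are exponential in $k$.
We shall see that $Ck\ln(k\ln(1/r)/\delta)$ sensors give accuracy $r/2$ with probability $1-\delta$, in every orthonormal dictionary.

The modes of a graph need not be the energetic ones.
Following the toy model in \cite{OR}, describe a period-doubled orbit by the coordinates $(\alpha_j\cos j\theta,\alpha_j\sin j\theta)$, with $\alpha_j=j^{-2}$ for even $j$ and $\alpha_j=\eta j^{-2}$ for odd $j$.
When $\eta$ is small, principal component analysis ranks the first harmonic behind many even harmonics, which cannot determine $\theta$.
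However, $|\sin jt|\le j|\sin t|$ shows that the first harmonic controls the odd part of each secant and the second controls the even part.
The orbit is therefore a $(4,\pi/\sqrt6)$-graph for every $\eta>0$.

\section{Counting Sensors using Secants}
\label{sec:rank}

Let $\calX\subset\R^n$ be compact and let $g:\calX\to\R^d$ be any target function.
Sensor $j$ reads the coordinate $x_j$, and $x_\scrS$ denotes the readings of a set $\scrS$ of sensors.
Nonlinear sensors are included by taking the state to be the vector of all available readings, provided that these determine the target.

\begin{definition}[Accurate Scheme]
A \emph{scheme with $m$ sensors} is a random set $\scrS$ with $\#(\scrS)\le m$ together with a random map $\Phi:\R^{\scrS}\to\calX$, drawn jointly without reference to the state.
It is \emph{$(\eps,L,\delta)$-accurate} if, for each $x\in\calX$ and each disturbance $\xi\in\R^n$, the estimate $\hat x=\Phi((x+\xi)_\scrS)$ satisfies
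\begin{equation}
\|g(\hat x)-g(x)\|\le\eps\qquad\text{or}\qquad\|\hat x-x\|\le L\|\xi\|
\end{equation}
with probability at least $1-\delta$.
When $L=\infty$ we require only the first inequality, and only for $\xi=0$.
\end{definition}

For the full state, $g(x)=x$, the condition reads $\|\hat x-x\|\le\max\{\eps,L\|\xi\|\}$.
By averaging, for any weighting of a finite collection of states, some \emph{fixed} realization of the scheme succeeds on a fraction $1-\delta$ of them.

\begin{definition}[Secant Rank]
An \emph{$\eps$-secant} is a pair $x,x'\in\calX$ with $\|g(x)-g(x')\|>\eps$.
A matrix $A$ with $n$ columns is \emph{admissible} if $\|A(x-x')\|\ge\|x-x'\|$ for every $\eps$-secant.
For $1\le L\le\infty$, the \emph{secant rank} is
\begin{equation}
\boxed{\ \tau_{\eps,L}(\calX)=\min\big\{\|A\|_F^2\ :\ A\text{ is admissible and }\|A\|\le L\big\}.\ }
\label{eq:rank}
\end{equation}
\end{definition}

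The objective and the secant constraints are linear in $Q=A^TA$, so \Eq{eq:rank} is a semidefinite program.
If there is no $\eps$-secant, then $\tau_{\eps,L}=0$ and no sensors are needed.
We exclude this case from the upper bounds, so that admissible matrices have $\|A\|\ge1$.
Let $\ell$ be the infimum of the lengths of the $\eps$-secants.
We assume $\ell>0$, which holds if $\calX$ is finite or if $g$ is continuous and $\eps>0$.
We write
\begin{equation}
N=\#(\calX)\le\infty,\qquad\Delta=\diam(\calX)/\ell.
\end{equation}

For $g(x)=x$, a large ball in a $k$-dimensional subspace has secant rank $k$.
A $(k,L)$-graph has $\tau_{\eps,L}\le kL^2$, since $LV^T$ is admissible.
More generally, suppose that an $L$-Lipschitz decoder $\Psi$ satisfies $\|x-\Psi(V^Tx)\|\le\eps/4$ on $\calX$.
Then $\|x-x'\|\le\eps/2+L\|V^T(x-x')\|$, so $2LV^T$ is admissible and $\tau_{\eps,2L}\le4kL^2$.
Conversely, a small secant rank always comes from a small number of modes.

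\begin{lemma}[Few Rows Suffice]
\label{lem:rows}
Let $\tau=\tau_{\eps,L}(\calX)$.
There is an admissible matrix $A$ with at most $2\tau$ rows, $\|A\|_F^2\le2\tau$, and $\|A\|\le\sqrt2\min\{L,\sqrt\tau\}$.
\end{lemma}
\begin{proof}
Take a minimizer and discard its singular values that are at most $1/\sqrt2$.
At most $2\tau$ remain, and the squared image of a unit vector decreases by at most $1/2$.
Multiplying by $\sqrt2$ restores admissibility.
\end{proof}

\subsection{Placing Sensors by Secant Leverage}
\label{subsec:upper}
Our placement rule samples the columns $a_1,\ldots,a_n$ of an admissible matrix with probabilities
\begin{equation}
\boxed{\ p_j=\|a_j\|^2/\|A\|_F^2.\ }
\label{eq:leverage}
\end{equation}

\begin{theorem}[Reconstruction Guarantee]
\label{thm:upper}
Let $A\in\R^{k\times n}$ be admissible, let $L=\|A\|$, and let $H=1+\ln\min\{N,L\Delta\}$.
For $0<\delta\le1/2$ there is a $(2\eps,192L,\delta)$-accurate scheme whose sensors are
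\begin{equation}
m\le C\,\|A\|_F^2\,\ln(kH/\delta)
\end{equation}
independent draws from \Eq{eq:leverage}.
\end{theorem}

The scheme estimates $Ax\in\R^k$ from the sampled entries of $u=x+\xi$.
For $z\in\R^k$, fix a state $D(z)\in\calX$ that minimizes $\|AD(z)-z\|$.
Then
\begin{equation}
\|A(D(z)-x)\|\le2\|z-Ax\|.
\label{eq:nearest}
\end{equation}

For the analysis, fix $x$ and $\xi$ and let $\calX_r=\{y\in\calX:\|A(y-x)\|\le r\}$.
Let $\rho$ be the infimum of the radii $r$ for which $\calX_r$ contains two states whose targets differ by more than $2\eps$.
If there is no such radius, every output is correct.
Otherwise $\ell/2\le\rho<\infty$ by admissibility.
The accuracy we shall reach in $\R^k$ is set by
\begin{equation}
b_0=\max\{\rho/8,\ 32L\|\xi\|\}>0.
\end{equation}
The scheme does not need to know $\rho$ or $b_0$.

\begin{lemma}[Control of Arbitrary Secants]
\label{lem:control}
Every $y\in\calX$ satisfies $\|y-x\|\le6\max\{\|A(y-x)\|,\rho\}$.
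\end{lemma}
\begin{proof}
Let $r$ exceed the maximum.
Then $\calX_r$ contains $x$, $y$, and two states $y_1,y_2$ whose targets differ by more than $2\eps$.
Each of $x$ and $y$ forms an $\eps$-secant with $y_1$ or with $y_2$.
Hence $x$ is joined to $y$ by at most three $\eps$-secants in $\calX_r$.
By admissibility, each has length at most $2r$.
\end{proof}

A \emph{batch} consists of $s=\lceil2^{22}\|A\|_F^2\rceil$ independent draws $j_1,\ldots,j_s$ from \Eq{eq:leverage}.
It updates a guess $z$ to
\begin{equation}
z^+=AD(z)+\frac1s\sum_{i=1}^s\frac{u_{j_i}-D(z)_{j_i}}{p_{j_i}}\,a_{j_i}.
\label{eq:update}
\end{equation}
Starting from $z_0$, use $T$ independent batches to produce $z_1,\ldots,z_T$.
Around each of these $T$ iterates, take the smallest closed ball that contains more than half of them.
Let $R(z_0)$ be an iterate whose ball is smallest.
This is the usual metric version of the median \cite{NY}, although here the iterates are not independent.

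\begin{lemma}[Refinement]
\label{lem:refine}
Let $\beta=2^{-T/2}$.
For each fixed $z_0\in\R^k$, with probability at least $1-\beta$,
\begin{equation}
\|R(z_0)-Ax\|\le3\max\{b_0,\ \beta\|z_0-Ax\|\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $b=\max\{b_0,\beta\|z_0-Ax\|\}$.
For fixed $z$, the update in \Eq{eq:update} has mean $Au$ and
\[
\E\|z^+-Au\|^2\le\frac1s\sum_{j:\,p_j>0}\frac{\|a_j\|^2}{p_j}\,(u_j-D(z)_j)^2\le2^{-22}\|u-D(z)\|^2.
\]
Put $M=\max\{b,\|z-Ax\|\}$.
By Lemma~\ref{lem:control} and \Eq{eq:nearest} we have $\|x-D(z)\|\le48M$.
Both $\|\xi\|$ and $\|A\xi\|$ are at most $M/32$.
Therefore
\begin{equation}
\E\|z^+-Ax\|\le\frac M{32}+\frac{49M}{2048}\le\frac M{16}.
\label{eq:drift}
\end{equation}

Let $W_t=\max\{1,\|z_t-Ax\|/b\}$ and let $I_t$ be the indicator of the event $W_t>1$.
We have $16^{I_{t+1}}W_{t+1}\le1+16\|z_{t+1}-Ax\|/b$.
By \Eq{eq:drift}, the conditional expectation of this quantity given the first $t$ batches is at most $1+W_t\le2W_t$.
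Induction gives
\[
\E\big[16^{I_1+\cdots+I_T}\,W_T\big]\le2^TW_0\le2^T/\beta.
\]
Since $W_T\ge1$, Markov's inequality shows that $I_1+\cdots+I_T\ge T/2$ has probability at most $2^{-T}/\beta=\beta$.

Outside this event, more than half of the iterates are within $b$ of $Ax$.
The ball around $R(z_0)$ then has radius at most $2b$, and it contains one of these iterates.
Hence $\|R(z_0)-Ax\|\le3b$.
\end{proof}

We cannot apply Lemma~\ref{lem:refine} to $R(R(z_0))$, because the starting point would depend on the batches.
Instead we use $R$ only to decide on which side of a random hyperplane $Ax$ lies.
The correct answer does not depend on the batches, so a search driven by correct answers can use the same sensors many times.

The search is a cutting-plane method.
It relies on R. Rado's centerpoint theorem \cite{Rado}: for every finite nonempty $Z\subset\R^k$ there is a point such that every closed half-space containing it contains at least $\#(Z)/(k+1)$ points of $Z$.
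We fix one centerpoint for each such set, and assign $0$ to the empty set.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Z$ be a maximal $(\ell/16)$-separated subset of $A\calX$.
A volume comparison gives $\#(Z)\le\min\{N,(1+32L\Delta)^k\}$.
Set
\[
J=\lfloor(k+1)\ln\#(Z)\rfloor+1\le9k^2H,\qquad T=\lceil2\log_2(6J/\delta)\rceil,
\]
so that $\beta\le\delta/(6J)\le1/12$.
Draw $2T$ batches, which define two independent refinement maps $R$ and $R'$.
This uses at most $2sT\le C\|A\|_F^2\ln(kH/\delta)$ sensors.
Also draw independent, uniformly distributed unit vectors $w_1,\ldots,w_J\in\R^k$.

\emph{The reconstruction map.}
Start with $Z_1=Z$.
For $i=1,\ldots,J$, let $c_i$ be the centerpoint of $Z_i$ and set
\begin{equation}
Z_{i+1}=\{z\in Z_i\ :\ \langle w_i,z-c_i\rangle\,\langle w_i,R(c_i)-c_i\rangle>0\}.
\label{eq:cut}
\end{equation}
Then choose an index $i$ that minimizes the score $\|R'(c_i)-c_i\|$, and output $\hat x=D(R'(c_i))$.

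\emph{An ideal search.}
Choose $z^\circ\in Z$ with $\|z^\circ-Ax\|\le\ell/16\le b_0$.
Define $Z_i^\circ$ and $c_i^\circ$ by the same recursion, with $z^\circ$ in place of $R(c_i)$ in \Eq{eq:cut}.
The only random quantities on which $c_i^\circ$ depends are $w_1,\ldots,w_{i-1}$.

Call a point \emph{far} if its distance from $Ax$ exceeds $b_0/(2\beta)$.
A far point is different from $z^\circ$.
So if $c_1^\circ,\ldots,c_J^\circ$ were all far, then $z^\circ$ would almost surely survive all $J$ cuts.
But the centerpoint property gives
\[
\#(Z_{J+1}^\circ)\le\Big(1-\frac1{k+1}\Big)^J\#(Z)<1.
\]
Hence, almost surely, some $c_i^\circ$ is not far.

\emph{The actual search follows the ideal one.}
Fix $i$ and condition on $w_1,\ldots,w_{i-1}$.
Suppose that $c_i^\circ$ is far, at distance $r$ from $Ax$, so that $b_0<2\beta r$.
By Lemma~\ref{lem:refine}, with probability at least $1-\beta$ we have $\|R(c_i^\circ)-Ax\|\le6\beta r$.
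We also have $\|z^\circ-Ax\|\le2\beta r$.
The vectors $R(c_i^\circ)-c_i^\circ$ and $z^\circ-c_i^\circ$ are then nonzero, and the angle between them is at most
\[
\arcsin(6\beta)+\arcsin(2\beta)\le4\pi\beta.
\]
Both are independent of $w_i$.
A random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$, which here is at most $4\beta$.

Consequently, outside an event of probability $5J\beta$, the points $R(c_i^\circ)$ and $z^\circ$ define the same cut at every far $c_i^\circ$.
By induction, $c_i=c_i^\circ$ up to and including the first index at which $c_i^\circ$ is not far.
In particular, some $c_i$ is not far.

\emph{The final selection.}
The points $c_i$ are independent of $R'$.
Outside a further event of probability $J\beta$, the conclusion of Lemma~\ref{lem:refine} holds for $R'$ at all of them.
A point $c_i$ that is not far then has score at most $b_0/(2\beta)+3b_0$.
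A point with $\|c_i-Ax\|>b_0/\beta$ has score greater than
\[
(1-3\beta)\,b_0/\beta\ \ge\ b_0/(2\beta)+3b_0,
\]
because $\beta\le1/12$.
The selected point therefore has $\|c_i-Ax\|\le b_0/\beta$, and so $\|R'(c_i)-Ax\|\le3b_0$.
By \Eq{eq:nearest},
\[
\|A(\hat x-x)\|\le6b_0
\]
with probability at least $1-6J\beta\ge1-\delta$.

If $b_0=\rho/8$, then $x,\hat x\in\calX_{3\rho/4}$, so their targets differ by at most $2\eps$.
Otherwise $b_0=32L\|\xi\|$.
In that case either the targets differ by at most $\eps$, or admissibility gives $\|\hat x-x\|\le192L\|\xi\|$.
\end{proof}

\subsection{The Secant Rank Is Necessary}
We now show that no substantially smaller quantity can replace the secant rank, whatever the set $\calX$ may be.
A \emph{well-conditioned dictionary} is a matrix $U\in\R^{n\times n}$ with condition number at most $2$.
Its sensors read the entries of $U(x+\xi)$.
Let $m^*(\eps,L,\delta)$ be the least $m$ such that every well-conditioned dictionary admits an $(\eps,L,\delta)$-accurate scheme with $m$ sensors.

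We use the theorem of J. Bourgain and L. Tzafriri \cite{BT} in the form given by J. A. Tropp \cite[Theorem~1.2]{Tropp}: a matrix $W$ with unit columns has a set of at least $c\|W\|_F^2/\|W\|^2$ columns that form a submatrix with condition number at most $\sqrt3$.

\begin{theorem}[Characterization of the Sensor Count]
\label{thm:main}
Let $1\le L\le\infty$, $0<\delta<1/4$, and $H_0=1+\ln\min\{N,\Delta\}$.
Then
\begin{equation}
m^*(2\eps,1100L,\delta)\le C\,\tau_{\eps,L}\,\ln(\tau_{\eps,L}H_0/\delta).
\label{eq:main_upper}
\end{equation}
If $g(x)=x$, or if $g$ is arbitrary and $L=\infty$, then
\begin{equation}
m^*(\eps,L,\delta)\ge c\,\tau_{2\eps,3L}.
\label{eq:main_lower}
\end{equation}
\end{theorem}
\begin{proof}
For the upper bound, scale $U$ so that its singular values lie in $[1,2]$, and take $A$ from Lemma~\ref{lem:rows}.
The matrix $2AU^{-1}$ is admissible for the set $U\calX$ with target $g\circ U^{-1}$.
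Passing to $U\calX$ at most doubles $\Delta$ and $\|\xi\|$, and it does not decrease distances.
Theorem~\ref{thm:upper} now gives \Eq{eq:main_upper}, since $192\cdot2\sqrt2\cdot2\le1100$ and $kH\le C\tau_{\eps,L}^2H_0$.

For the lower bound, we may assume $t=\tau_{2\eps,3L}/2>0$.
Consider the compact convex set
\[
\mathcal K=\{Q\ :\ Q\succeq0,\ \|Q\|\le9L^2,\ \tr Q\le t\}.
\]
For every $Q\in\mathcal K$, some $2\eps$-secant has a unit direction $v$ with $v^TQv<1$.
By compactness, finitely many secants suffice for all $Q$.
By the minimax theorem, a convex combination $\Sigma$ of the matrices $vv^T$ satisfies $\max_{Q\in\mathcal K}\tr(Q\Sigma)<1$.
The inequality is strict, so we may take the weights rational.
Repeating secants as needed, we write
\[
\Sigma=\frac1r\sum_{i=1}^rv_iv_i^T,\qquad v_i=\frac{x_i-x_i'}{\|x_i-x_i'\|}.
\]

Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue greater than $1/t$, and let $h$ be its rank.
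If $h\ge1$ and $9L^2h\ge t$, then $Q=tP/h$ lies in $\mathcal K$ and has $\tr(Q\Sigma)>1$, which is impossible.
Thus either $P=0$, or $L<\infty$ and $9L^2P\in\mathcal K$.
In both cases $\tr(P\Sigma)\le1/(9L^2)$.
So at least half of the indices satisfy
\begin{equation}
\|Pv_i\|^2\le2/(9L^2).
\label{eq:small_part}
\end{equation}

For these indices $\|(I-P)v_i\|^2\ge1/2$.
Let $W$ have the normalized vectors $(I-P)v_i$ as its columns.
Then $\|W\|_F^2\ge r/2$ and
\[
\|W\|^2\le2r\|(I-P)\Sigma(I-P)\|\le2r/t.
\]
The Bourgain--Tzafriri theorem provides $M\ge ct$ columns with condition number at most $\sqrt3$, which we number $1,\ldots,M$.
Append an orthonormal basis of their orthogonal complement to obtain a square matrix $B$.
The selected columns have unit length, so $1$ lies between their extreme singular values.
Hence $U=B^{-1}$ is a well-conditioned dictionary.

Set $\xi_i=-P(x_i-x_i')$.
The vector $U(x_i+\xi_i)-Ux_i'=U(I-P)(x_i-x_i')$ is supported on coordinate $i$.
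A scheme with at most $M/2$ sensors omits some fixed $i\le M$ with probability at least $1/2$.
When it does, the inputs $(x_i,\xi_i)$ and $(x_i',0)$ produce the same output.

This output cannot be correct for both inputs.
If $L=\infty$, then $\xi_i=0$ and the two targets differ by more than $2\eps$.
If $g(x)=x$ and $L<\infty$, then both $\eps$ and $L\|\xi_i\|$ are less than $\|x_i-x_i'\|/2$, the latter by \Eq{eq:small_part}.
So one of the inputs fails with probability at least $1/4>\delta$.
This proves \Eq{eq:main_lower}.
\end{proof}

With Lemma~\ref{lem:rows}, the theorem has a simple geometric meaning.
Suppose that every well-conditioned dictionary contains $m$ sensors that recover the state with bounded amplification.
Then, above the resolution scale, $\calX$ is a graph with bounded Lipschitz constant over $Cm$ modes.
Up to the logarithm, the converse is also true.

\subsection{Minimal Sensing in a Fixed Dictionary}
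A particular dictionary can be much better than the worst one.
We show that its whole advantage is explained by the freedom to change the units of the individual sensors.

Let $\calX$ be finite and carry a probability measure $\mu$.
Let $K(\eps,\delta)$ be the least number of coordinates from which some map reconstructs $g$ within $\eps$ on a set of measure at least $1-\delta$.
Define
\begin{equation}
\sigma(\eps,\delta)=\inf\big\{\tau_{\eps,\infty}(W\calX')\ :\ \mu(\calX')\ge1-\delta,\ W\text{ positive diagonal}\big\},
\end{equation}
where $\calX'\subseteq\calX$ and $W\calX'$ carries the target $g\circ W^{-1}$.

\begin{theorem}[Selection and Rescaling]
\label{thm:fixed}
For $0<\delta\le1/2$ we have $\sigma(2\eps,\delta)\le K(\eps,\delta)$.
If $\sigma=\sigma(\eps,\delta)>0$, then
\begin{equation}
K(2\eps,2\delta)\le C\sigma\ln\frac{\sigma(1+\ln N)}\delta.
\end{equation}
\end{theorem}
\begin{proof}
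Suppose that $\scrS$ reconstructs $g$ within $\eps$ on $\calX'$.
Each of the finitely many $2\eps$-secants of $\calX'$ has $x_\scrS\ne x'_\scrS$.
Let $W$ equal $1$ on $\scrS$ and $\eta$ elsewhere.
As $\eta\to0$, the coordinate projection onto $\scrS$ becomes admissible for $W\calX'$ after multiplication by $1+o(1)$.
This proves the first inequality.

For the second, choose $\calX'$ and $W$ within a factor of two of the infimum.
Apply Lemma~\ref{lem:rows} and Theorem~\ref{thm:upper} to $W\calX'$, noting that $H\le1+\ln N$ whatever $W$ is.
The readings of $Wx$ can be computed from those of $x$.
Averaging over $\mu$ gives a realization of the scheme that fails on a set of measure at most $2\delta$.
\end{proof}

\section{Sharp Sensor Counts for Lipschitz Graphs}
\label{sec:graphs}

In this section $g(x)=x$ and the sensors are coordinates.
The class of $(k,L)$-graphs is invariant under rotations, so the upper bounds hold in every orthonormal dictionary.
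The lower bounds apply to any placement, random or optimized.

\subsection{Reconstructing Most States}

\begin{theorem}[Sharp Count for Most States]
\label{thm:most}
Let $0<\eps,\delta\le1/2$ and
\begin{equation}
\boxed{\ m_{\mathrm{most}}=kL^2\ln\frac{k\ln(3L/\eps)}\delta.\ }
\end{equation}
Every compact $(k,L)$-graph of diameter at most $1$ admits an $(\eps,192L,\delta)$-accurate scheme with $Cm_{\mathrm{most}}$ sensors, drawn according to the leverage scores of its modes.

Conversely, suppose that $k\ge18$, $L\ge5$, $\delta\le1/8$, $\eps\le(\delta/(kL))^8$, and $n\ge1/\eps$.
Then there is a finite $(k,L)$-graph in $\R^n$ of diameter at most $1$ for which every $(\eps,\infty,\delta)$-accurate scheme needs at least $cm_{\mathrm{most}}$ sensors.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with tolerance $\eps/2$, $A=LV^T$, and $\Delta\le2/\eps$.
The lower bound is proved in Appendix~\ref{app:lower}.
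\end{proof}

The failures of linear placement observed in \cite{OR} arise when the energetic modes do not determine the state.
Theorem~\ref{thm:most} shows that, once the modes are chosen to preserve secants, the ordinary linear sampling rule is optimal in the worst case for nonlinear reconstruction.
Unlike in the linear theory, careful selection cannot remove the factor $\ln k$.

\subsection{Reconstructing Every State}
The separation and amplification problems in \cite{OR} ask one set of sensors to work for all secants.
The next theorem gives the size of such a set at resolution $\eps$.

\begin{theorem}[Sharp Count for Every State]
\label{thm:all}
Let $0<\eps\le1/2$ and
\begin{equation}
\boxed{\ m_{\mathrm{all}}=k^2L^2\ln\frac{kL\ln(3n)}\eps.\ }
\end{equation}
Let $\calX\subset\R^n$ be a compact $(k,L)$-graph of diameter at most $1$.
If $Cm_{\mathrm{all}}\le m\le n$, then there is a set $\scrS$ of at most $10m$ sensors such that, for all $x,x'\in\calX$,
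\begin{equation}
\|x-x'\|>\eps\quad\Rightarrow\quad\|x-x'\|\le70L\sqrt{n/m}\ \|x_\scrS-x'_\scrS\|.
\label{eq:uniform}
\end{equation}

Conversely, suppose that $k\ge18$, $L\ge5$, $\eps\le(kL)^{-8}$, and $n\ge\eps^{-k}$.
Then there is a finite $(k,L)$-graph in $\R^n$ of diameter at most $1$ for which at least $cm_{\mathrm{all}}$ sensors are needed merely to have $x_\scrS\ne x'_\scrS$ whenever $\|x-x'\|>\eps$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

The factor $\sqrt{n/m}$ is the natural scaling, since $m$ coordinates of a constant vector carry a fraction $m/n$ of its energy.
The term $\ln\ln n$ has a different origin.
A very small change of state can alter a few readings by a large amount.
It can do so for about $k$ sensors at each of the scales $r,r^2,r^4,\ldots$, and a grid with $n$ points resolves about $\ln\ln n$ of these scales.

\section{Computational Considerations and Noisy Data}

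The placement rule can be computed from snapshots.
Let $g(x)=x$, and suppose that every state is within $\eps/(4L)$ of a snapshot.
Let $A$, with $\|A\|\le L$, be admissible for the snapshots at tolerance $\eps$.
A secant vector $v$ of $\calX$ with $\|v\|>2\eps$ is within $\eps/(2L)$ of an $\eps$-secant of the snapshots.
Hence $\|Av\|\ge\|v\|-\eps\ge\|v\|/2$, and $2A$ is admissible for all of $\calX$ at tolerance $2\eps$.

The reconstruction map requires $O(JT)$ nearest-neighbor queries in $\R^k$ and $J$ centerpoints.
We make no claim that it is fast, and we have not tried to optimize the constants.
We also do not claim that the rescaling in Theorem~\ref{thm:fixed} can be found efficiently.

The disturbance $\xi$ in Theorem~\ref{thm:upper} may include both model error and random sensor noise, and its size need not be known.
It must be independent of the random choices made by the scheme.
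For noise in the readings that is chosen after the sensors are placed, \Eq{eq:uniform} provides the corresponding guarantee.

\section{Conclusion}

The secant rank does for nonlinear reconstruction what subspace dimension does for linear reconstruction.
It gives a number of sensors that suffices in every well-conditioned dictionary, up to a logarithm, and no smaller order is possible for any set of states.
The program that defines it also gives a placement rule.
For Lipschitz functions of $k$ modes, reconstruction of most states costs little more than it does on a subspace, while reconstruction of every state has a cost that is quadratic in $k$.
Our sharpness examples are sets with structure at many scales or in many clusters.
We leave open how far the logarithms can be reduced for smooth manifolds with regular distributions.

\appendix

\section{Proof of the Upper Bound for Every State}
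\label{app:upper}

\begin{proof}[Theorem~\ref{thm:all}: Upper Bound]
Let $\lambda_j$ be the leverage scores of $V$ and set
\[
p_j=\tfrac12\,(\lambda_j/k+1/n),\qquad\pi_j=\min\{1,mp_j\}.
\]
Put each $j$ in $\scrS$ independently with probability $\pi_j$, and call $j$ \emph{light} if $\pi_j<1$.
With probability at least $9/10$ we have $\#(\scrS)\le10m$.
For a set $\scrS'$ of sensors write
\begin{equation}
|v|_{\scrS'}^2=\sum_{j\in\scrS'}v_j^2/\pi_j\ \le\ (2n/m)\,\|v_{\scrS'}\|^2.
\label{eq:weighted}
\end{equation}

Let $r_0=(\eps/(700Lm))^2$ and $r_{i+1}=r_i^2$.
Let $I$ be the first index with $r_I\le1/(2n)$, so that $I\le1+\log_2\log_2(2n)$.
Choose a maximal $r_i$-separated subset $\mathcal N_i$ of $\calX$.
Its image under $V^T$ is $(r_i/L)$-separated, so $\#(\mathcal N_i)\le(3L/r_i)^k\le r_i^{-2k}$.
Denote a nearest point of $\mathcal N_i$ to $x$ by $x^i$.

\emph{Small changes of state disturb few sensors.}
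A \emph{link} at level $i<I$ is a difference $w$ between a point of $\mathcal N_{i+1}$ and a point of $\mathcal N_i$ with $\|w\|\le2r_i$.
There are at most $r_i^{-6k}$ such links.
Say that $w$ \emph{disturbs} a light sensor $j$ if $w_j^2>r_ip_j$.
The probabilities $\pi_j$ of the disturbed sensors sum to at most $4mr_i\le r_i^{1/2}$.
Thus $\scrS$ contains $14k$ or more of them with probability at most $r_i^{7k}$.
With probability at least $1-\sum_ir_i^k\ge9/10$, this happens for no link.

For $x\in\calX$, write $x-x^0$ as the sum of the links $x^{i+1}-x^i$, $i<I$, and the remainder $x-x^I$.
The remainder satisfies $(x-x^I)_j^2\le r_I^2\le r_Ip_j$ for every $j$.
So there is a set $E(x)$ of at most $14kI$ light sensors such that every other light sensor in $\scrS$ satisfies
\[
|(x-x^0)_j|\le\sum_{i\ge0}\sqrt{r_ip_j}\le2\sqrt{r_0p_j}.
\]
Each of these contributes at most $4r_0/m$ to the weighted sum in \Eq{eq:weighted}.
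The sensors that are not light contribute at most $r_0^2$ in total.
Hence
\begin{equation}
|x-x^0|_{\scrS\setminus E(x)}\le7\sqrt{r_0}.
\label{eq:chain}
\end{equation}

\emph{Secants of the coarsest net are seen by many sensors.}
Let $v$ be a unit secant direction of $\mathcal N_0$ and let $a=VV^Tv/\|V^Tv\|$.
Then $\|a\|=1$, $\langle a,v\rangle\ge1/L$, and $a_j^2\le\lambda_j\le2kp_j$.
Let $G=\{j:|v_j|\le2L|a_j|\}$.
Since $\sum_{j\notin G}|a_jv_j|\le1/(2L)$, the sum
\[
Y=\sum_{j\in\scrS\cap G}|a_jv_j|/\pi_j
\]
has mean at least $1/(2L)$.
Its light terms are at most $4kL/m$.
Likewise, $|a|_\scrS^2$ has mean $1$ and light terms at most $2k/m$.
The other terms are deterministic and can be split into small pieces.
Chernoff's inequalities therefore give
\[
Y\ge1/(4L)\quad\text{and}\quad|a|_\scrS^2\le2
\]
except with probability $2\exp(-m/(64kL^2))$.
There are at most $r_0^{-4k}$ such directions $v$.
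For $m\ge Cm_{\mathrm{all}}$, both inequalities hold for all of them with probability at least $9/10$.

Fix $\scrS$ in the intersection of the three favorable events.
Deleting $28kI$ light sensors decreases $Y$ by at most $112k^2LI/m\le1/(8L)$.
By the Cauchy--Schwarz inequality, the remaining set $\scrS'$ has $|v|_{\scrS'}\ge1/(12L)$.

Now let $\|x-x'\|>\eps$ and take $\scrS'=\scrS\setminus(E(x)\cup E(x'))$.
Since $\|x^0-x'^{\,0}\|\ge\|x-x'\|/2$, \Eq{eq:chain} gives
\[
|x-x'|_{\scrS'}\ge\frac{\|x-x'\|}{24L}-14\sqrt{r_0}\ge\frac{\|x-x'\|}{48L}.
\]
Together with \Eq{eq:weighted}, this proves \Eq{eq:uniform}.
\end{proof}

\section{Proofs of the Lower Bounds for Lipschitz Graphs}
\label{app:lower}

Set $h=\lfloor k/2\rfloor-1\ge8$ and $q=\lfloor L^2/9\rfloor\ge2$.
In both theorems $kL^2\le\eps^{-1/4}$.
It is enough to construct examples in dimension at most $n$ with at most $k$ modes, since we can add zero coordinates and further modes.
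The factor $L^2$ comes from the following construction.

\begin{lemma}[Repetition]
\label{lem:repeat}
Let $\calY\subset\R^{n'}$ be a graph with at most $2h+1$ modes and Lipschitz constant $3$, contained in the ball of radius $R_0$ about the origin.
Let $\calX\subset\R\times(\R^{n'})^q$ consist of the vectors
\[
\frac1{2q}\big(2b;\ 0,\ldots,0,\ y/R_0,\ 0,\ldots,0\big),\qquad y\in\calY,\quad1\le b\le q,
\]
with $y/R_0$ in the $b$th copy of $\R^{n'}$.
Then $\calX$ has diameter at most $1$ and is a graph with at most $k$ modes and Lipschitz constant $L$.
\end{lemma}
\begin{proof}
The diameter bound is immediate.
Take as modes the first coordinate and $(0;v,\ldots,v)/\sqrt q$ for each mode $v$ of $\calY$.
Secants within one copy have constant $3\sqrt q\le L$.
For secants between copies, the first coordinate carries at least half of the squared length.
\end{proof}

We identify a function $f$ on a finite set $\Omega$ with the vector $f/\sqrt{\#(\Omega)}$.
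Then $\|f\|^2$ is the mean of $f^2$, and the constant function $1$ is a unit vector.
We also use a standard set system from the study of set cover \cite{Vazirani}:
\begin{equation}
\Omega=\mathbb F_2^r,\qquad F_\alpha=\{\omega\in\Omega:\alpha\cdot\omega=1\},\qquad\alpha\in\mathbb F_2^r\setminus\{0\}.
\label{eq:parity}
\end{equation}
Each $F_\alpha$ contains half of $\Omega$.
By linear algebra, any set of fewer than $r$ points is disjoint from some $F_\alpha$.

\begin{proof}[Theorem~\ref{thm:most}: Lower Bound]
Let $E=\ln(1/\eps)$.
Put $J=1$ if $E\le(k/\delta)^4$ and $J=\lfloor\sqrt E\rfloor$ otherwise.
Set
\[
r=\lfloor\log_2(hJ/(16\delta))\rfloor,\qquad\eta=2^{-r-4}\ge\delta/(hJ).
\]
In both cases $r\ge c\ln(kE/\delta)$, so $hqr\ge cm_{\mathrm{most}}$.
We also have $\eta^J\ge\eps^{1/2}$.
For $J=1$ this follows from the assumption on $\eps$, and otherwise from $J\ln(hJ/\delta)\le\sqrt E\ln E\le E/2$.

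Number the nonzero $\alpha$ in \Eq{eq:parity} by $\iota(\alpha)\in\{1,\ldots,2^r-1\}$.
A \emph{block} is a vector
\[
\sum_{i=1}^J\eta^i\big(\iota(\alpha_i),\ s_i1_{F_{\alpha_i}}\big)\in\R\times\R^\Omega,\qquad\alpha_i\ne0,\quad s_i\in\{0,1\}.
\]
We call $(\alpha_i,s_i)$ its $i$th digit.
Let $V$ consist of two modes, the first coordinate and the constant function.

Suppose that two blocks first differ in digit $i$, and let $\eta^iw$ be the difference of their $i$th terms.
If the $\alpha_i$ differ, the first coordinate of $w$ has modulus at least $1$ and the rest has norm at most $1$.
Otherwise $w=\pm(0,1_{F_{\alpha_i}})$.
In both cases $\|V^Tw\|\ge1/2$ and $\|w\|\le\sqrt2\|V^Tw\|$.
The later digits contribute a vector of norm at most $\eta^i/8$.
So the blocks form a $(2,3)$-graph.

Let $\calY$ be the product of $h$ sets of blocks.
It is a $(2h,3)$-graph, and we apply Lemma~\ref{lem:repeat} with $R_0=\sqrt h$.
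The resulting set $\calX$ lies in dimension $1+qh(1+2^r)\le k^2L^2J/\delta\le1/\eps$.
Changing one $s_i$ moves a state of $\calX$ by at least
\[
\frac{\eta^J}{2\sqrt2\,q\sqrt h}\ge\eps^{3/4}>2\eps.
\]

Consider a scheme with $m<hqr/4$ sensors.
In some copy $b$, the expected number of sensors is less than $hr/4$.
With probability at least $1/2$ that copy contains fewer than $hr/2$ sensors.
At least $h/2$ of its blocks then contain fewer than $r$ sensors each.
Fix such a realization of the scheme, and draw a state in copy $b$ with independent uniform digits.

In each of those blocks, each $F_{\alpha_i}$ avoids all sensors with probability at least $2^{-r}$, independently of the others.
So this happens for some digit with probability at least
\[
1-\exp(-hJ2^{-r-1})\ge1-\exp(-8\delta)>4\delta.
\]
Condition on all the $\alpha_i$ in this event, and pair the states by flipping $s_i$ in the first such digit.
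Paired states give identical readings and are more than $2\eps$ apart.
So the conditional probability of failure is at least $1/2$.
The overall probability of failure exceeds $\frac12\cdot4\delta\cdot\frac12=\delta$, and therefore the same is true for some fixed state.
\end{proof}

\begin{proof}[Theorem~\ref{thm:all}: Lower Bound]
Suppose that $\mathcal F$ is a family of subsets of a finite set $\Omega$, with $\#(\Omega)\le\sqrt n$, having the following properties.
\begin{enumerate}
\item Every member contains at least half of $\Omega$.
\item Every set of fewer than $r$ points is disjoint from some member.
\item There is a map $\varphi:\mathcal F\to\R^h$ with $\|\varphi(F)\|\le\sqrt{h/\eps}$ and
\[
\|1_F-1_{F'}\|\le\|\varphi(F)-\varphi(F')\|\qquad\forall F,F'\in\mathcal F.
\]
\end{enumerate}
Let $\calY\subset\R\times\R^h\times(\R^\Omega)^h$ consist of the vectors
\[
\big(2a;\ \varphi(F);\ 0,\ldots,s1_F,\ldots,0\big),\qquad1\le a\le h,\quad F\in\mathcal F,\quad s\in\{0,1\},
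\]
with $s1_F$ in position $a$.
Take as modes the first $h+1$ coordinates and the constant function in each position.

Let $v$ be a secant vector and $f$ its part in $(\R^\Omega)^h$.
If the two values of $a$ differ, then $\|f\|$ is at most the modulus of the first coordinate.
If $a$ and $s$ agree, then $\|f\|\le\|\varphi(F)-\varphi(F')\|$.
In the remaining case $f$ is plus or minus the indicator of a member of $\mathcal F$, and its mean has modulus at least $1/2$.
Thus $\|f\|\le2\|V^Tv\|$ in every case, and $\calY$ is a $(2h+1,3)$-graph.

Apply Lemma~\ref{lem:repeat} with $R_0=k\eps^{-1/2}$.
The resulting set lies in dimension at most $kL^2\#(\Omega)\le n$.
Two of its states that differ only in $s$ are at distance at least $\eps^{3/4}>\eps$.
They are distinguished only by the sensors in $F$ in one particular copy of $\Omega$.
By property~(2), each of the $hq$ copies of $\Omega$ must contain at least $r$ sensors.
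So it remains to find a family with
\[
r\ge ch\max\{\ln(1/\eps),\ \ln\ln n\}.
\]

\emph{Case $\ln n\le1/\eps$.}
Let $t=\lfloor\frac12\log_2(1/\eps)\rfloor$ and use \Eq{eq:parity} with $r=ht$.
Then $\#(\Omega)\le\eps^{-h/2}\le\sqrt n$.
Any injection $\varphi$ into $\{0,\ldots,2^t-1\}^h$ has property~(3), because $\|1_F-1_{F'}\|\le1$.

\emph{Case $\ln n>1/\eps$.}
Let $B_1=(2h)^8$ and $B_{i+1}=B_i^2$, and let $I$ be the last index with $B_I\le\sqrt n$.
Since $\ln(2h)\le(\ln n)^{1/8}$ and $\ln n>90^8$, we have $I\ge\frac12\log_2\ln n$.
Let $\Omega$ have $B_I$ points.
For each $i\le I$, partition $\Omega$ into $B_i$ equal cells, labeled by the points of $\{0,\ldots,B_i^{1/8}-1\}^8$.

A \emph{selection} consists of one cell from each partition, with no requirement that the cells be nested.
If its labels are $\nu_1,\ldots,\nu_I$, give it the address
\[
\sum_{i=1}^I4B_i^{-1/2}\nu_i\in[0,1]^8.
\]
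Suppose that two selections first differ at level $i$.
Their addresses differ in some coordinate by at least
\[
4B_i^{-1/2}-\sum_{l>i}4B_l^{-3/8}\ \ge\ 4B_i^{-1/2}-8B_i^{-3/4}\ \ge\ 2B_i^{-1/2}.
\]
The unions of their cells differ on a fraction at most $\sum_{l\ge i}2/B_l\le4/B_i$ of $\Omega$.
This fraction is at most the squared distance between the addresses.

Let $\mathcal F$ consist of the sets obtained from $\Omega$ by removing the cells of $\lfloor h/8\rfloor$ selections.
For each $F$, fix one such list of selections, and let $\varphi(F)$ be the list of their addresses, padded with zeros.
Summing the preceding estimate over the list proves property~(3).
The removed fraction of $\Omega$ is at most $h/(4B_1)\le1/2$, which proves property~(1).
Finally, one selection can cover any $I$ prescribed points, one at each level.
So property~(2) holds with $r=\lfloor h/8\rfloor I\ge ch\ln\ln n$.
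\end{proof}

\end{document}
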